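# A Sharp Threshold for Sustained Evidence in Return-to-Baseline Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much evidence of an ongoing intervention can be kept up by a process that must become anytime-valid once the data return to baseline, whatever the intervention did. The running minimum proposed for this purpose keeps none in the long run. We show that for weak interventions no process does. If the likelihood ratio of intervention to baseline has essential bounds $a$ and $b$, and validity is required from the $h$-th baseline period on, then positive long-run e-power is attainable if and only if $b+\dots+b^h>a/(1-a)$. The criterion comes with non-asymptotic upper and lower bounds. These also give the exact exponent for weak Gaussian shifts, where the optimal e-power is exponentially small in the inverse squared effect size. Finally, one sequence of distribution-free procedures, exactly valid for every baseline sample size, attains the optimum asymptotically without knowledge of either distribution.

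*Key words and phrases.* anytime-valid inference, e-power, e-process, perpetuity, return-to-baseline, sharp threshold.

## 1. Introduction

After a treatment, a monitored signal leaves its baseline for an unknown number of periods and then comes back. A statistic displayed during this time has two tasks. It should show evidence against the baseline while the effect lasts, and it should stop doing so promptly after the return to baseline (RtB). The second property must hold at data-dependent inspection times and, since little is known about the intervention, after any history.

Regis and Serra (2026) formulate this problem and propose a running minimum of empirically calibrated e-values. They prefer it to a product or an average because it reacts to the return without delay. A running minimum, however, never recovers from one unremarkable period, and nearly all errors in their simulations are premature declarations of a return. This raises a question. Can another process give the same guarantee and keep up its evidence for as long as the intervention lasts?

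For a fixed null hypothesis, the attainable expected log-evidence, or e-power, is well understood. Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025) identify the optimum for a fixed sample. Ram and Ramdas (2026) find the optimal growth rate, and Ramdas (2026) characterises when one process attains it against all alternatives. In that theory every $Q\ne P$ gives positive e-power against a simple null $P$. In the RtB problem the null becomes true at an unknown time, and this conclusion fails.

Change detection provides related ideas. Guarantees that hold after the worst history go back to Lorden (1971). Moustakides (2014) and Tajer and Heydari (2026) maximise the probability of detection within a fixed window, subject to a run-length constraint. E-detectors (Shin, Ramdas and Rinaldo, 2022) and the changepoint confidence sets of Saha and Ramdas (2025, 2026) combine e-processes started at candidate changepoints. These works concern an alarm time or the location of a change. To our knowledge, the evidence that can be maintained before the change has not been studied.

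We make three contributions. First, we give a necessary and sufficient condition for positive long-run e-power, for every response time, together with non-asymptotic bounds. Second, we determine the exact exponent of the optimal e-power for weak Gaussian shifts. Third, we show that the optimum is asymptotically unchanged when the intervention is unknown and the baseline is known only through a sample.

Section 2 sets out the framework, the bounds and the threshold. Section 3 treats quantile exceedances and Gaussian shifts, Section 4 treats empirical calibration, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. The framework

### 2.1 RtB e-processes

Let $X_1,X_2,\ldots\in\mathbb R^p$ be the periods observed from the start of the intervention, or summaries of them, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. The baseline distribution $P$ is known until Section 4. For a history $x=(x_1,\dots,x_r)$, $r\ge0$, let $P_x$ be the law under which the first $r$ periods equal $x$ and the rest are i.i.d. from $P$. Write $E_x$ for its expectation.

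Fix a *response time* $h\in\mathbb N$. An adapted process $M=(M_t)_{t\ge h}$ with values in $[0,\infty]$ is an *RtB e-process* for $P$ if

$$
E_xM_\tau\le1\quad\text{for all } r\ge 0,\text{ all } x=(x_1,\dots,x_r),\text{ and all bounded stopping times }\tau\ge r+h. \tag{1}
$$

Integrating over $x$ gives the same bound for any distribution of the first $r$ periods. In particular, the probability that $M_t\ge1/\alpha$ at some time $t\ge r+h$ is at most $\alpha$.

The running minimum $M_t=\min_{i\le t}e(X_i)$, with $e\ge0$ and $E_Pe\le1$, satisfies (1) with $h=1$, because $M_\tau\le e(X_{r+1})$. Thus (1) formalises the prompt reaction for which Regis and Serra chose it.

### 2.2 A measure of sustained evidence

To measure power, suppose that the intervention goes on producing i.i.d. periods from $Q$. We also write $P$ and $Q$ for the laws of the i.i.d. sequences. Throughout we assume that

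$$
P\ne Q,\qquad P\ll Q\ll P,\qquad I=\mathrm{KL}(Q\|P)<\infty. \tag{2}
$$

Define the *sustained e-power* of $M$, and its optimal value, by

$$
g(M)=\liminf_{T\to\infty}\frac1T\sum_{t=h}^TE_Q\log M_t,\qquad G_h=G_h(P,Q)=\sup_Mg(M),
$$

where the supremum is over all RtB e-processes. This is the e-power at a uniformly chosen inspection time during a long intervention. The constant process $1$ shows that $G_h\ge0$.

Let $L=dQ/dP$, taken positive and finite everywhere, and put

$$
\Lambda_t=\prod_{i=1}^tL(X_i),\qquad W_t=\sum_{k=1}^t\Lambda_k,\qquad W_\infty=\lim_{t\to\infty}W_t,
$$

with $\Lambda_0=1$ and $W_0=0$. By time reversal, $W_t$ has the law of the Shiryaev–Roberts statistic. The limit $W_\infty$ is a perpetuity.

**Proposition 1.** *We have $hI-1\le G_h\le hI$. Every RtB e-process with non-increasing paths has $g(M)\le0$.*

The lower bound is attained or exceeded by $\min_{0\le j\le t-h}\Lambda_t/\Lambda_j$, a reflected form of the CUSUM statistic of Page (1954). The proposition settles the problem to first order when $hI$ is large. When $hI\le1$, it leaves open whether any evidence can be sustained.

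### 2.3 An e-process that recovers

Choose $0<c<c'$ and put

$$
A=\{W_h>c'\},\qquad D=\{W_\infty\le c\},\qquad \pi=\min\{P(A),P(D)\},\qquad \lambda=\frac{c'-c}{2(c+c')}.
$$

Suppose that $\pi>0$. Define two $P$-martingales with values in $[0,\lambda]$ and the same initial value,

$$
U_k=\lambda\pi\,\frac{P(A\mid\mathcal F_k)}{P(A)},\qquad V_k=\lambda\pi\,\frac{P(D\mid\mathcal F_k)}{P(D)}.
$$

The conditional probabilities are defined at every history by integrating out the future. Let $\nu=\inf\{k\ge h:W_k>c\}$, and set

$$
M_k=1+U_k\mathbf 1\{k\le h\}-V_k,\qquad 1\le k\le\nu. \tag{3}
$$

After time $\nu$, repeat the construction on the subsequent data.

In betting terms, each cycle buys a claim on $A$ and pays for it by selling a claim on $D$. Gains are discarded after $h$ periods, while the debt is carried until $D$ has become impossible. Under $Q$, a unit stake on $A$ contributes at least $c'$ to the expected sum of displayed values. A unit of debt costs at most $c$.

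### 2.4 The bounds and the threshold

Write $H(u)=-u\log u-(1-u)\log(1-u)$, and $E[Z;A]=E[Z\mathbf 1_A]$.

**Theorem 1.** *The process (3) is an RtB e-process. For all $0<c<c'$,*

$$
G_h\ge\frac{(c'-c)^2}{4(c+c')(h+c)}\,\min\big\{P(W_h>c'),\,P(W_\infty\le c)\big\}. \tag{4}
$$

*For all $c>0$,*

$$
G_h\le-\log P(W_\infty>c)+H\big(Q(W_h>c)\big)+E_Q[\log\Lambda_h;\,W_h>c]. \tag{5}
$$

Both bounds are governed by the overlap between the upper tail of $W_h$ and the lower tail of $W_\infty$. Whether these tails overlap depends only on

$$
a=\operatorname{ess\,inf}L\in[0,1),\qquad b=\operatorname{ess\,sup}L\in(1,\infty].
$$

**Theorem 2.** *We have $G_h>0$ if and only if*

$$
b+b^2+\dots+b^h>\frac a{1-a}. \tag{6}
$$

*If (6) fails, then every RtB e-process satisfies*

$$
\sum_{t=h}^TE_QM_t\le T-h+\sum_{k=1}^hb^k,\qquad T\ge h. \tag{7}
$$

*In that case (7) also holds under any dependent or time-varying law for which the conditional density of each $X_t$ given the past, relative to $P$, lies in $[a,b]$.*

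#### 2.4.1 Discussion of the threshold

For $h=1$, condition (6) reads $1/a-1/b>1$. Evidence can then be sustained exactly when the essential oscillation of $dP/dQ$ exceeds one.

The obstruction is not tied to the logarithm. By (7), below the threshold the value of $M$ at a uniformly chosen time has mean at most $1+O(1/T)$ *under the intervention*. Consider also a warning light that may switch on and off. Suppose that after any history, the probability that it is ever on from time $r+h$ onwards is at most $\alpha$. Its indicator divided by $\alpha$ satisfies (1). Below the threshold, its expected long-run fraction of time on during the intervention is therefore at most $\alpha$. One toss of a coin with success probability $\alpha$ does as well.

Optional stopping and the unknown return time are both needed for this effect. If (1) were required only at deterministic times, $\Lambda_t/\Lambda_{t-h}$ would sustain $hI>0$. If it were required only for $r=0$, then $\Lambda_t$ would have e-power $tI$.

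## 3. Examples of data models

### 3.1 Quantile exceedances

**Example 1.** Let $X_t$ record whether one measurement exceeds a baseline quantile. Suppose this has probability $\pi_0$ at baseline and $\pi_1\in(\pi_0,1)$ under the intervention. Then $b=\pi_1/\pi_0$ and $a/(1-a)=(1-\pi_1)/(\pi_1-\pi_0)$. Summing the geometric series in (6) gives

$$
G_h>0\iff \pi_1>\pi_0^{\,h/(h+1)}.
$$

For the median and $h=1$, the exceedance probability must rise above $1/\sqrt2\approx0.707$. For $h=2$ and $h=5$ the thresholds are about $0.630$ and $0.561$.

**Example 2.** With the true median as its only quantile, the discrepancy of Regis and Serra is $|N-s/2|$, where $N$ counts exceedances among $s$ time points. Let $X_t$ be this discrepancy and let $s$ be even. Suppose the exceedances are independent, with probability $(1+y)/2$ under the intervention. Then

$$
a=(1-y^2)^{s/2},\qquad b=\tfrac12\big\{(1+y)^s+(1-y)^s\big\}.
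$$

For $s=8$, an exceedance probability of $0.625$ gives $1/a-1/b\approx0.96$. No way of aggregating these discrepancies then sustains evidence with $h=1$. A probability of $0.63$ gives about $1.01$, and the process (3) does.

### 3.2 Weak Gaussian shifts

Let $P=N(\mu_0,\Sigma)$ and $Q=N(\mu_1,\Sigma)$, with $\theta^2=(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)=2I$. The likelihood ratio is unbounded, so $G_h>0$. We now determine its size.

For $y>0$, let $\mathcal V(y)$ be the set of real sequences with $v_0=0$ and $\frac12\sum_{k\ge1}(v_k-v_{k-1})^2\le y$. Put

$$
\Gamma_h(y)=\max_{v\in\mathcal V(y)}\sum_{k=1}^he^{v_k},\qquad \Psi(y)=\inf_{v\in\mathcal V(y)}\sum_{k=1}^\infty e^{-v_k}.
$$

**Theorem 3.** *The equation $\Gamma_h(y)=\Psi(y)$ has a unique solution $\kappa_h$, and $1/5<h\kappa_h\le2$. As $h\theta^2\to0$, uniformly in $h$,*

$$
G_h=\exp\Big\{-(1+o(1))\frac{\kappa_h}{\theta^2}\Big\}.
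$$

*Moreover, $h\kappa_h\to2(\beta^2-1)\approx0.878$ as $h\to\infty$, where $\beta>0$ solves $\beta\tanh\beta=1$.*

The identity $\Gamma_1(y)=e^{\sqrt{2y}}$ and the bounds (B.1) give $0.52<\kappa_1<0.65$. Optional stopping thus reduces the sustainable e-power from $h\theta^2/2$ to a quantity smaller than every power of $h\theta^2$. Together with Proposition 1, the theorem shows that a response time of order $\theta^{-2}$ is necessary and sufficient to sustain a fixed positive amount of evidence.

## 4. Empirical calibration

Suppose now that $P$ is unknown, and that baseline periods $Y_1,\dots,Y_n$ are drawn i.i.d. from $P$, independently of the $X_t$. The process and the stopping times may depend on them, and the expectations in (1) and in $g$ also average over them. Call $M$ *distribution-free* if (1) holds for every $P$ on $\mathbb R^p$.

**Theorem 4.** *Fix $h$.*

*(a) Every process that uses baseline data and satisfies (1) at the true $P$ has $g(M)\le G_h(P,Q)$.*

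*(b) There are distribution-free processes $M^{(n)}$, $n\in\mathbb N$, depending on neither $P$ nor $Q$, such that $g(M^{(n)})\to G_h(P,Q)$ as $n\to\infty$ for every pair satisfying (2).*

Thus (6) is also the exact threshold for empirically calibrated procedures with a long enough baseline. No smoothness is assumed, and dependence within a period is unrestricted.

The proof of (b) uses a countable family of block procedures, in the spirit of Ramdas (2026). There the family is mixed, at a constant cost that does not affect a growth rate. Here that cost could exceed $G_h$, so we select one member from the data.

## 5. Conclusions

Requiring a prompt and anytime-valid reaction to a return limits the evidence available before it. Below the threshold (6), no process sustains any. Above it, the process (3) does, although no running minimum can. The response time is therefore a design parameter, and (6) gives the shortest one compatible with a given effect.

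Our criterion describes long interventions, and the theorems do not rule out the running minimum for short ones. Theorem 4(b) is an existence result, with no rate or efficient algorithm. Practical calibration of (3) and the exact value of $G_h$ when $hI$ is of order one remain open.

## Appendix A. Proofs of Proposition 1 and Theorems 1 and 2

**Two consequences of the definition.** Take $r=t-h$ and $\tau=t$ in (1), and integrate over histories drawn from $Q$. This gives

$$
E_Q[M_t\Lambda_{t-h}/\Lambda_t]\le1. \tag{A.1}
$$

In particular, $E_Q\log^+M_t<\infty$. Next, for any stopping times $\sigma,\tau$ and any $T\ge h$,

$$
E_P[M_\tau;\ \sigma+h\le\tau\le T]\le P(\sigma\le T-h). \tag{A.2}
$$

To see this, apply (1) on $\{\sigma=r\}$ to the stopping time $(\tau\vee(r+h))\wedge T$, and sum over $r\le T-h$.

**Proof of Proposition 1.** Jensen's inequality and (A.1) give $E_Q\log M_t\le hI$.

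The process $M_t=\min_{0\le j\le t-h}\Lambda_t/\Lambda_j$ satisfies (1), since for $t\ge r+h$ it is at most the $P_x$-martingale $\Lambda_t/\Lambda_r$. We have

$$
\log M_t=\log(\Lambda_t/\Lambda_{t-h})-\log\max_{0\le j\le t-h}(\Lambda_j/\Lambda_{t-h}).
$$

Read backwards in $j$, the ratios in the maximum form a non-negative $Q$-martingale started at one. By Ville's inequality, the logarithm of the maximum exceeds $u>0$ with probability at most $e^{-u}$. Hence $E_Q\log M_t\ge hI-1$.

Now let $M$ be any RtB e-process and let $y>1$. Markov's inequality gives $P_x(M_{r+h}\le y)\ge1-1/y$. Since $P^{\otimes h}\ll Q^{\otimes h}$, there is $\delta>0$ such that $Q(M_{r+h}\le y\mid\mathcal F_r)\ge\delta$ for all $r$. So $Q$-almost surely $M_{jh}\le y$ for some $j$. If $M$ is non-increasing, its limit is therefore at most one, and monotone convergence gives $g(M)\le0$. ∎

**Validity of the process (3).** Fix a history $x$ of length $r$. Let $\zeta\in[r,\infty]$ be the first cycle boundary at or after $r$, counting time $0$ as a boundary. Put $S_t=1$ for $r\le t\le\zeta$. After $\zeta$, let the increments of $S$ be those of $U-V$ in the current cycle. Then $S$ is a $P_x$-martingale with bounded increments.

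If $r+h\le t\le\zeta$, the current cycle began before time $r$. Its age exceeds $h$, so $M_t\le1=S_t$.

If $t>\zeta$, then, because $U_0=V_0$, the value $S_t$ equals one, plus the current value of $U-V$, plus the final values of $U-V$ in the earlier cycles since $\zeta$. These final values are non-negative, since $W_\nu>c$ forces $V_\nu=0$. Again $M_t\le S_t$. Optional stopping now gives (1).

**The lower bound.** If $\pi=0$ there is nothing to prove. For $u,v\in[0,\lambda]$, where $\lambda<1/2$,

$$
\log(1+u-v)\ge(u-v)-(u-v)^2\ge(1-\lambda)u-(1+\lambda)v.
$$

Changing measure term by term gives

$$
\sum_{k=1}^hE_QU_k=\lambda\pi\,E_P[W_h\mid A]\ge\lambda\pi c',\qquad
\sum_{k=1}^\infty E_QV_k=\lambda\pi\,E_P[W_\infty\mid D]\le\lambda\pi c.
$$

Since $\nu\ge h$, it follows that

$$
E_Q\sum_{k=1}^\nu\log M_k\ge\lambda\pi\{c'-c-\lambda(c+c')\}=\frac{\pi(c'-c)^2}{4(c+c')}.
$$

The mean cycle length is

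$$
E_Q\nu=h+\sum_{k\ge h}Q(W_k\le c)=h+E_P\sum_{k\ge h}\Lambda_k\mathbf 1\{W_k\le c\}\le h+c.
$$

Under $Q$ the cycles are i.i.d., and $|\log M_t|\le\log2$. The renewal-reward theorem and bounded convergence give (4).

**A bound on the total evidence.** Let $M$ be any RtB e-process, and define

$$
R_k=\max_{0\le j\le k}(W_j+c\Lambda_j),\qquad C_t=\{W_t\le W_{t-h}+c\Lambda_{t-h}\}.
$$

We use the standard time change that writes a sum against an increasing process as an integral over stopping times. For $u>0$, let

$$
\sigma_u=\inf\{j\ge0:W_j+c\Lambda_j\ge u\},\qquad \tau_u=\inf\{t:W_t\ge u\}.
$$

The set $\{u:\tau_u=t\}=(W_{t-1},W_t]$ has length $\Lambda_t$. On $C_t$, every $u$ in this set has $\sigma_u\le t-h$. By Tonelli's theorem and (A.2),

$$
\begin{aligned}
\sum_{t=h}^TE_Q[M_t;C_t]&=\sum_{t=h}^TE_P[\Lambda_tM_t;C_t]
\le\int_0^\infty E_P[M_{\tau_u};\ \sigma_u+h\le\tau_u\le T]\,du\\
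&\le\int_0^\infty P(\sigma_u\le T-h)\,du=E_PR_{T-h}.
\end{aligned} \tag{A.3}
$$

For $m\ge1$, write $W_{j+m}=W_j+\Lambda_jW_m'$, where $W_m'$ is a copy of $W_m$ independent of $\mathcal F_j$. If $\sigma_u=j\le k$ and $W_m'\ge c$, then $W_{k+m}\ge u$. Hence

$$
P(\sigma_u\le k)\,P(W_m\ge c)\le P(W_{k+m}\ge u).
$$

Integrating over $u$ gives $P(W_m\ge c)\,E_PR_k\le k+m$. Let $\mu_T$ be the average of $E_Q[M_t;C_t]$ over $h\le t\le T$. Letting $T\to\infty$ and then $m\to\infty$, we obtain

$$
\limsup_{T\to\infty}\mu_T\le1/P(W_\infty>c). \tag{A.4}
$$

**The upper bound.** Put $\omega=Q(W_h>c)$, which equals $Q(C_t^c)$ for every $t\ge h$. By Jensen's inequality, applied jointly over $t$ and the data, the average of $E_Q[\log M_t;C_t]$ is at most $(1-\omega)\log\{\mu_T/(1-\omega)\}$. On the complement, Jensen's inequality and (A.1) give

$$
E_Q[\log M_t;C_t^c]\le\omega\log(1/\omega)+E_Q[\log\Lambda_h;\,W_h>c].
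$$

Terms with zero weight are read as zero. Adding the two bounds and using (A.4) proves (5), and completes the proof of Theorem 1. ∎

**Below the threshold.** Suppose (6) fails, and take $c=\sum_{k=1}^hb^k\le a/(1-a)$. Every $C_t$ then has probability one. The process $W_j+c\Lambda_j$ is almost surely non-decreasing, because its increment is

$$
\Lambda_{j-1}\{(1+c)L(X_j)-c\}\ge\Lambda_{j-1}\{a-c(1-a)\}\ge0.
$$

Thus $E_PR_k=k+c$, and (A.3) gives (7). Since $\log M_t\le M_t-1$, we get $G_h=0$.

This argument, including (A.3), uses only that $\Lambda$ is the density process relative to $P$ and that its successive ratios lie in $[a,b]$. It therefore covers dependent and time-varying laws.

**Above the threshold.** Suppose (6) holds, and choose $a/(1-a)<c<c'<\sum_{k=1}^hb^k$. By independence and the definition of $b$, we have $P(W_h>c')>0$.

Since $P\ne Q$, we have $E_P\sqrt L<1$, and so $E_P\sqrt{W_\infty}\le\sum_{k\ge1}(E_P\sqrt L)^k<\infty$. Choose $w<\infty$ with $P(W_\infty\le w)>0$. Then choose $a'\in(a,1)$ and $k$ with $a'/(1-a')+(a')^kw\le c$. The decomposition $W_\infty=W_k+\Lambda_kW_\infty'$ gives

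$$
P(W_\infty\le c)\ge P(L\le a')^k\,P(W_\infty\le w)>0.
$$

By (4), $G_h>0$. This proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

**Deterministic estimates.** Define $\Psi_m$ as $\Psi$, with the sum stopped at $k=m$. In both infima we may take $v$ non-decreasing, by replacing its increments with their absolute values. We claim that

$$
2/y-1\le\Psi(y)\le2/y,\qquad he^{\sqrt{hy/2}}\le\Gamma_h(y)\le he^{\sqrt{2hy}}. \tag{B.1}
$$

For the upper bound on $\Psi$, sample $v(u)=2\log(1+uy/2)$ at the integers. It satisfies $\frac12\int_0^\infty(v')^2=y$ and $\int_0^\infty e^{-v}=2/y$. For the lower bound, interpolate linearly a non-decreasing $v\in\mathcal V(y)$ with $\sum_k e^{-v_k}<\infty$. By Cauchy–Schwarz,

$$
4=\Big(\int_0^\infty v'e^{-v/2}\Big)^2\le2y\int_0^\infty e^{-v}\le2y\Big(1+\sum_{k\ge1}e^{-v_k}\Big).
$$

The bounds on $\Gamma_h$ follow from $v_k\le\sqrt{2ky}$, and from Jensen's inequality with $v_k=(k\wedge h)\sqrt{2y/h}$.

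The function $\Psi$ is non-increasing, convex and finite, hence continuous. The function $\Gamma_h$ is continuous and strictly increasing. By (B.1) they cross exactly once. Write $\kappa=\kappa_h$ and $w=\Gamma_h(\kappa)=\Psi(\kappa)$. From $h\le w\le2/\kappa$ we get $h\kappa\le2$. Then $2/\kappa-1\le w\le he^2$, so $h\kappa>1/5$. In turn, (B.1) gives $\log(w/h)>1/4$.

Fix $q>1$, and put $\eta=(1-1/q)/16$ and $y_0=\kappa/q^2$. The map $u\mapsto\log(h^{-1}\sum_{k=1}^he^{uv_k})$ is convex and vanishes at zero. Hence $\log(\Gamma_h(q^2y)/h)\ge q\log(\Gamma_h(y)/h)$ for all $y$, and

$$
\Gamma_h(q^2\kappa)\ge e^{4\eta}w,\qquad\Gamma_h(y_0)\le e^{-4\eta}w. \tag{B.2}
$$

A non-decreasing minimiser for $\Psi_m(y_0)$ has $e^{-v_m}\le\Psi_m(y_0)/m$. Continuing it after time $m$ with the remaining budget $\kappa-y_0$, and using (B.1), gives

$$
w\le\Psi_m(y_0)\Big\{1+\frac2{(\kappa-y_0)m}\Big\}.
$$

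Since $h\kappa>1/5$, there is an integer $K\ge1$, depending only on $q$, such that

$$
\Psi_{Kh}(y_0)\ge e^{-\eta}w. \tag{B.3}
$$

**A typical event.** Write $\log L(X_k)=\theta Z_k-\theta^2/2$. The $Z_k$ are i.i.d. $N(0,1)$ under $P$ and $N(\theta,1)$ under $Q$. By Kolmogorov's maximal inequality, the event

$$
A_0=\Big\{\max_{k\le Kh}|\log\Lambda_k|<\eta\Big\}
$$

has probability at least $1/2$ under both laws, once $h\theta^2$ is below a constant depending only on $q$.

**Lower bound.** For $v\in\mathcal V(y)$, let $P^v$ be the law obtained from $P$ by giving $Z_k$ mean $(v_k-v_{k-1})/\theta$. Under $P^v$, the sequence $(\Lambda_k)$ has the law that $(e^{v_k}\Lambda_k)$ has under $P$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives, for every event $F$ determined by $(Z_k)$,

$$
P(F)\ge\Phi\big(\Phi^{-1}(P^v(F))-\sqrt{2y}/\theta\big). \tag{B.4}
$$

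Take $c=e^{2\eta}w$ and $c'=e^{3\eta}w$. Choose $v\in\mathcal V(\kappa)$ with $\sum_{k\ge1}e^{-v_k}\le e^\eta w$. Markov's inequality gives $P^{-v}(W_\infty\le c)\ge1-e^{-\eta}$. For a maximiser $\tilde v$ in $\Gamma_h(q^2\kappa)$, (B.2) gives $P^{\tilde v}(W_h>c')\ge P(A_0)\ge1/2$.

Since $h\le c$, the prefactor in (4) is at least a positive constant depending only on $q$. Also $\kappa/\theta^2>1/(5h\theta^2)\to\infty$. Thus (4) and (B.4) give, uniformly in $h$,

$$
\log G_h\ge-(q^2+o(1))\,\kappa/\theta^2.
$$

**Upper bound.** We use Gaussian isoperimetry (Borell, 1975) in the following form. If a set has probability at least $1/2$ under a Gaussian law with identity covariance, then the points at distance at least $d$ from it have probability at most $e^{-d^2/2}$.

Apply this to $A_0\subset\mathbb R^{Kh}$ with $d=\sqrt{2y_0}/\theta$. At a point whose distance from $A_0$ is less than $d$, some $v\in\mathcal V(y_0)$ satisfies $|\log\Lambda_k-v_k|<\eta$ for all $k\le Kh$. Now take $c=e^{-3\eta}w$. At such a point, (B.2) and (B.3) give

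$$
W_h\le e^\eta\Gamma_h(y_0)\le c,\qquad W_\infty\ge e^{-\eta}\Psi_{Kh}(y_0)>c.
$$

So $Q(W_h>c)$ and $P(W_\infty\le c)$ are both at most $\epsilon=e^{-y_0/\theta^2}$, which tends to zero. For any fixed $j>1$, (5) and Hölder's inequality give

$$
G_h\le-\log(1-\epsilon)+H(\epsilon)+\|\log\Lambda_h\|_{L^j(Q)}\,\epsilon^{1-1/j}.
$$

The norm is bounded for $h\theta^2\le1$. Hence $\log G_h\le-\{(1-1/j)q^{-2}-o(1)\}\kappa/\theta^2$, uniformly in $h$. Letting $j\to\infty$ and $q\downarrow1$ in the two bounds proves the asymptotic formula.

**The limiting constant.** For $\xi>0$, define

$$
\phi(\xi)=\sup\Big\{\int_0^1e^f:\ f\in H^1[0,1],\ f(0)=0,\ \tfrac12\int_0^1(f')^2\le\xi\Big\}.
$$

Sampling an admissible $f$ at the points $k/h$ gives an element of $\mathcal V(\xi/h)$, and linear interpolation gives the converse. Every admissible $f$ varies by at most $\sqrt{2\xi/h}$ on an interval of length $1/h$. Therefore $\Gamma_h(\xi/h)/h\to\phi(\xi)$. By (B.1), $\Psi(\xi/h)/h\to2/\xi$. Since $\phi(\xi)-2/\xi$ is strictly increasing, it suffices to find its zero.

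The variational problem for $\phi$ is known from Asian option asymptotics (Pirjol and Zhu, 2017). We recall its solution. A maximiser exists, since weak convergence in $H^1[0,1]$ implies uniform convergence. The objective has non-zero gradient, so the constraint is active and

$$
f''=-\ell e^f,\qquad f(0)=0,\qquad f'(1)=0,
$$

for some $\ell>0$. Put $2z^2=\ell e^{f(1)}$ with $z>0$. Uniqueness for the initial value problem at $u=1$ gives $f(u)=2\log\{\cosh z/\cosh(z(1-u))\}$. Consequently

$$
\xi=2z(z-\tanh z),\qquad\phi(\xi)=\frac{\sinh z\cosh z}{z},
$$

and the first equation determines $z$ uniquely. The equation $\xi\phi(\xi)=2$ becomes $z\sinh z\cosh z=\cosh^2z$, that is, $z\tanh z=1$. At this root, $\xi=2(\beta^2-1)$. ∎

## Appendix C. Proof of Theorem 4

**Proof of (a).** Integrate $M_t$ over the baseline sample. The result satisfies (1) for the known $P$, and by Jensen's inequality its e-power is no smaller at any time. ∎

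For (b), fix nested finite partitions $\Pi_1,\Pi_2,\ldots$ that generate the Borel sets of $\mathbb R^p$. Put $d_k(P,P')=\sum_{C\in\Pi_k}|P(C)-P'(C)|$. We first show that nearly optimal processes can be made robust.

**Lemma 1.** *Let $(P,Q)$ satisfy (2), and let $\gamma<G_h(P,Q)$. There are $k\in\mathbb N$, $\rho>0$ and a process $M'$ with bounded logarithm such that:*

*(i) $M'$ is an RtB e-process for every $P'$ with $d_k(P',P)\le\rho$;*

*(ii) $M'$ has sustained e-power at least $\gamma$ under every $Q'$ with $d_k(Q',Q)\le\rho$.*

**Truncation.** Start from an RtB e-process $M$ for $P$ with $g(M)>\gamma$. By (A.1),

$$
E_Q\log^+(M_t/B)\le B^{-1/2}+E_Q\log^+(\Lambda_h/\sqrt B),
$$

which tends to zero as $B\to\infty$, uniformly in $t$. Replacing $M$ by $(1-1/B)(M\wedge B)+1/B$ for large $B$, we may assume that $1/B\le M\le B$ and still $g(M)>\gamma$. Fix $\epsilon\in(0,1)$ so small that

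$$
g(M)-\epsilon-\epsilon\log(1+B/\epsilon)-\log(1+3\epsilon)>\gamma. \tag{C.1}
$$

**A gate that closes after the return.** Choose $k_0$ with $d_{k_0}(P,Q)>0$. Let $f=\sqrt{Q(C)/P(C)}$ on each non-null cell $C\in\Pi_{k_0}$, and $f=1$ on null cells. Then $E_Pf=E_Q(1/f)<\varrho$ for some $\varrho<1$. For small enough $\rho$ and any $k\ge k_0$, all $P',Q'$ as in the lemma satisfy $E_{P'}f\le\varrho$ and $E_{Q'}(1/f)\le1$. Put

$$
F_t=\prod_{i=1}^tf(X_i),\qquad K_t=\mathbf 1\Big\{F_t\ge\epsilon\max_{0\le j\le t}F_j\Big\}.
$$

Apply Ville's inequality backwards from $t$ to $F_j/F_t$, and forwards from $r+N$ to $F_t/F_r$. This gives

$$
Q'(K_t=0)\le\epsilon,\qquad P'_x(K_t=1\text{ for some }t\ge r+N)\le\varrho^N/\epsilon. \tag{C.2}
$$

Fix $N\ge h$ with $B\varrho^N/\epsilon\le\epsilon$.

**Discretisation.** Choose $T$ so large that

$$
\frac1{T+N}\Big\{\sum_{t=h}^TE_Q\log M_t+(N+h-1)\log\epsilon\Big\}>g(M)-\epsilon. \tag{C.3}
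$$

Let $\bar M_t$ be the $P$-conditional expectation of $M_t$ given the $\Pi_k$-cells of $X_1,\dots,X_t$. Set it to zero if one of these cells is null. By martingale convergence, boundedness and $Q\ll P$, we can fix $k\ge k_0$ so that (C.3) holds for $\bar M$.

For a process that depends only on the cells, backward induction shows that a finite-horizon optimal stopping problem is solved by a stopping time that depends only on the cells. For such a time $\tau\ge r+h$, and $x$ in non-null cells,

$$
E_x\bar M_\tau=E_P[M_\tau\mid X_1,\dots,X_r\text{ lie in the cells of }x]\le1.
$$

For other $x$ the left side is zero. So $\bar M$ satisfies (1) for $P$.

**Blocks.** Divide time into blocks of length $T+N$. At positions $h,\dots,T$ of a block, called *active*, let $\tilde M$ equal $\bar M$ evaluated on the data of that block. Elsewhere let $\tilde M=0$. Define

$$
M'_t=\frac{\epsilon+K_t\tilde M_t}{1+3\epsilon}.
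$$

To prove (i), first let $r+h\le\tau\le r+N$. This interval meets the active part of at most one block. If it meets none, $\tilde M_\tau=0$. Otherwise let that block consist of the times $t_0+1,\dots,t_0+T+N$. Clipping $\tau$ to $[(r\vee t_0)+h,\ t_0+T]$ gives a stopping time and cannot decrease $\tilde M_\tau$. Conditioning at time $r\vee t_0$ and applying (1) to $\bar M$, we get $E_x\tilde M_\tau\le1$ under baseline $P$.

Under baseline $P'$ it again suffices to consider stopping times that depend only on the cells. Then $\tilde M_\tau$ is a function of $N$ random cells with values in $[0,B]$. Its mean is at most $1+BN\rho$, which is at most $1+\epsilon$ for small $\rho$. For a general bounded $\tau\ge r+h$, (C.2) now gives, under $P'_x$,

$$
E[K_\tau\tilde M_\tau]\le E\tilde M_{\tau\wedge(r+N)}+B\varrho^N/\epsilon\le1+2\epsilon.
$$

This proves (i).

For (ii), note that

$$
\log(\epsilon+K_t\tilde M_t)\ge\log(\epsilon+\tilde M_t)-\mathbf 1\{K_t=0\}\log(1+B/\epsilon).
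$$

The block average of $E_{Q'}\log(\epsilon+\tilde M_t)$ is a polynomial in the cell probabilities of $Q'$. By (C.3) it exceeds $g(M)-\epsilon$ at $Q$, and hence at every $Q'$ within a small enough $\rho$. Now (C.1) and (C.2) give (ii). This proves the lemma. ∎

**A countable family.** Consider tuples $(k,\rho,P_0,Q_0,\gamma)$, where $\rho>0$ and $\gamma\ge0$ are rational, and $P_0,Q_0$ are rational probability vectors on $\Pi_k$. Call a tuple *feasible* if some process with bounded logarithm has properties (i) and (ii), with centres $P_0,Q_0$ and radius $2\rho$. Enumerate the feasible tuples as $(k_j,\rho_j,P_j,Q_j,\gamma_j)$. For each, fix such a process $M^j$, with $1/B_j\le M^j\le B_j$.

Choose integers $J_n\to\infty$ slowly enough that $\delta_n=B_n^*\eta_n\to0$, where

$$
B_n^*=\max_{j\le J_n}B_j,\qquad\eta_n=\sum_{j\le J_n}\rho_j^{-1}\sqrt{|\Pi_{k_j}|/n}.
$$

Call the empirical distribution of $n$ i.i.d. observations *accurate* if it is within $\rho_j$ of their distribution in $d_{k_j}$, for all $j\le J_n$. Its expected $d_k$-error is at most $\sqrt{|\Pi_k|/n}$. By Markov's inequality it is accurate with probability at least $1-\eta_n$, for every distribution.

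**Selection.** Let $\hat P$ and $\hat Q$ be the empirical distributions of $Y_1,\dots,Y_n$ and $X_1,\dots,X_n$. Call $j\le J_n$ *eligible* if $d_{k_j}(\hat P,P_j)\le\rho_j$ and $d_{k_j}(\hat Q,Q_j)\le\rho_j$. Select the eligible process with the largest $\gamma_j$, breaking ties by index. If none is eligible, select the constant process $1$.

Let $\hat M$ be the selected process run on $X_{n+1},X_{n+2},\ldots$, with $\hat M_t=0$ for $t<n+h$. Set

$$
M_t^{(n)}=\frac{1/n+\hat M_t}{1+1/n+\delta_n}.
$$

**Validity.** Fix any $P$, a history of length $r$, and a bounded $\tau\ge r+h$. We have $\hat M_\tau\le\hat M_{\tau\vee(n+h)}$. Condition on the baseline sample and on the first $r\vee n$ periods. If $\hat P$ is accurate, every eligible $j$ has $d_{k_j}(P,P_j)\le2\rho_j$. The selected process is then valid for $P$, and the conditional mean is at most one. Otherwise that mean is at most $B_n^*$. Hence $E_x\hat M_\tau\le1+\delta_n$, and $M^{(n)}$ is distribution-free.

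**Power.** Let $(P,Q)$ satisfy (2). If $\hat Q$ is accurate, every eligible process sustains at least its own $\gamma_j\ge0$ under $Q$. In all cases the selected process sustains at least $-\log B_n^*$. Since $\log M^{(n)}$ is bounded for fixed $n$, Fatou's lemma gives

$$
g(M^{(n)})\ge-\eta_n\log B_n^*-\log(1+1/n+\delta_n)=-o(1).
$$

With part (a), this settles the case $G_h=0$.

Otherwise, fix a rational $\gamma\in(0,G_h)$, and let Lemma 1 supply $k$ and a radius $\rho'$. Choose a rational $\rho\in(0,\rho'/3]$, and rational centres within $\rho/2$ of $P$ and $Q$. The resulting tuple is feasible. By the law of large numbers it is eligible with probability tending to one. When it is eligible and $\hat Q$ is accurate, the selected process sustains at least $\gamma$. The same use of Fatou's lemma gives $g(M^{(n)})\ge\gamma-o(1)$. Letting $\gamma\uparrow G_h$ and using part (a) completes the proof. ∎
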